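# The Number of Scenarios Needed for an Arbitrary Ambiguity Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Scenario reduction replaces a distributionally robust optimization (DRO) problem by one with few scenarios. For general ambiguity sets, the known construction with a relative guarantee uses a number of clusters that is exponential in the dimension. We show that the number of scenarios actually needed is governed by a packing function $\Lambda$ of the ambiguity set. For every ambiguity set and convex quadratic objectives in $n$ variables, about $\Lambda(n)$ of the original scenarios are sufficient and, in the worst case, necessary. Here "about" allows logarithmic factors in the argument and in the value. No symmetry or nominal distribution is assumed, and the bound involves neither the number nor the range of the scenarios. The upper bound extends to linear and seminorm objectives, and it identifies exactly which families of ambiguity sets admit reductions of polynomial size. If $\Lambda$ grows like $\lambda^q$ with $q\ge2$, averaging over overlapping clusters lowers the optimal size from $\tilde\Theta(n^q)$ to $\tilde\Theta(n^{q-1})$. We also prove that partitioning the scenarios and projecting the ambiguity set cannot achieve these results: it may need $\exp(\Omega(\sqrt n))$ clusters where $\tilde O(n)$ selected scenarios suffice.

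## 1 Introduction

The distribution of the uncertain data in an optimization problem is rarely known exactly. *Distributionally robust optimization (DRO)* therefore evaluates a decision by its largest expected cost over a set of plausible distributions. Each scenario contributes a copy of the objective to the model, so one would like to work with as few scenarios as possible.

Aigner, Denzler, Liers, Pokutta and Sharma [1] gave a reduction method with a relative guarantee for any ambiguity set. They partition the scenarios, choose a representative for each cluster, and add up the probabilities within each cluster. We call this procedure *aggregation*. Their guarantee makes no use of the ambiguity set, and they propose exploiting its properties as a direction for future work. In this paper we identify the relevant property and show that using it requires a different reduced ambiguity set.

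**Problem setting.** Let $s_1,\dots,s_N$ be scenarios, and let $\mathcal P$ be a nonempty compact convex set of probability vectors on $[N]=\{1,\dots,N\}$. Write $f_i(x)=f(x,s_i)\ge0$ and $f(x)=(f_i(x))_{i\in[N]}$. We consider

$$\inf_{x\in\mathcal X}F(x),\qquad F(x)=\rho(f(x)),\qquad \rho(v)=\max_{p\in\mathcal P}p^\top v. \tag{DRO}$$

A reduced problem with objective $\tilde F$ has *factor* $\alpha$ if

$$F(x)/\alpha\le\tilde F(x)\le F(x)\quad\text{for all }x.$$

Its minimizers are then $\alpha$-approximate solutions of (DRO) for every feasible set, including mixed-integer ones. For objectives homogeneous in $x$, the requirement is also necessary up to a rescaling of $\tilde F$. Indeed, if $\tilde F/F$ differs by more than a factor $\alpha$ at two points, suitable multiples of these points form a feasible set on which the guarantee fails.

**Motivation for using the ambiguity set.** Suppose that the scenarios lie in $\mathbb R^m$ and that each component varies by a factor of at most $R$. The grid partition of [1, Section 3] reaches factor $1+\varepsilon$ with about $(\varepsilon^{-1}\log R)^m$ clusters. Exponential size cannot always be avoided, because DRO contains robust optimization. On the other hand, if $\mathcal P$ is a singleton, $O(n/\varepsilon^2)$ scenarios suffice for a quadratic objective in $n$ variables [2, 6]. We ask where a given ambiguity set lies between these extremes.

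### 1.1 Related Work

Classical scenario reduction approximates one distribution in a probability metric [7]. Its worst-case limits were studied in [16], both for selected and for freely chosen scenarios. For robust optimization, relative guarantees were developed in [10] and problem-driven variants in [8]. The closest work to ours is [1], which treats arbitrary ambiguity sets. Other results for DRO concern particular families, such as Wasserstein balls [12, 21] and $\phi$-divergence balls [14].

The singleton case is known as sparsification. It has been studied for sums of positive semidefinite matrices [2, 6], sums in other cones [17], subspaces of $L_p$ [4, 15], and sums of seminorms [13]. These results are sharper than ours in their own settings. They reweight the terms of a sum, whereas a general ambiguity set provides no single sum to reweight. To our knowledge, matching bounds for every ambiguity set were not known.

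Several of our tools are established. Hitting sets were used for polytope approximation by Clarkson [5], and we use the double sampling argument for $\varepsilon$-nets [11]. The rounding in Lemma 3.5 is of the kind used for fractionally subadditive valuations by Feige [9]. The covering estimates build on the matrix exponentiated gradient method [19], on the log-concave weights and dual Sudakov argument of [13], and on Maurey's empirical method. Normalizing by a maximal determinant is familiar from D-optimal design and Lewis weights.

### 1.2 Contribution

1. For *every ambiguity set*, we determine up to logarithmic factors how many original scenarios are needed for quadratic objectives (Theorems 2.3 and 2.4).
2. We characterize the families of ambiguity sets that admit *reductions of polynomial size* for linear, quadratic and seminorm objectives (Corollary 2.5).
3. We give an explicit sampling rule for interval sets and other dominated sets (Corollary 4.1). We show that *aggregation can need exponentially many clusters* even for dominated sets (Theorem 4.2).
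4. We determine the optimal number of *freely chosen representatives* for quadratic objectives when $\Lambda$ has polynomial growth of order at least two (Theorem 5.1).

For quadratic objectives, fixed accuracy and large $N$, the sizes are as follows. A tilde hides logarithmic factors.

| Ambiguity set | Original scenarios | Free representatives |
|---|---|---|
| $\kappa$-dominated, e.g. intervals | $\tilde O(\kappa n)$ | $\tilde O(\kappa n)$ |
| $\chi^2$-ball of fixed radius | $\tilde\Theta(n^2)$ | $\tilde\Theta(n)$ |
| any set with $\Lambda(\lambda)\asymp\min(N,\lambda^q)$, $q\ge2$ | $\tilde\Theta(n^q)$ | $\tilde\Theta(n^{q-1})$ |

### 1.3 Outline

Section 2 states the main theorem and proves its sharpness. The theorem itself is proved in Section 3. Section 4 treats dominated ambiguity sets and the limits of aggregation, and Section 5 treats free representatives. Two covering estimates are proved in the appendix.

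Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $\log$ is the natural logarithm. For $v\in\mathbb R^N$, the vector $v_A$ agrees with $v$ on $A$ and is zero elsewhere.

## 2 Scenario Selection for DRO with Approximation Guarantee

### 2.1 Objectives and the Packing Function

**Assumption 2.1.** The objective is of one of the following types.

(i) *Quadratic:* $f_i(x)=x^\top Q_ix$ on $\mathbb R^n$, with $Q_i\succeq0$.

(ii) *Seminorm:* each $f_i$ is a seminorm on $\mathbb R^n$.

(iii) *Bounded range:* $x$ ranges over a set of $n$ points, and $0<f_i(x)\le Rf_j(x)$ for all $i,j,x$.

We put $\nu=6n$ in cases (i) and (ii), and $\nu=R$ in case (iii). In case (iii), $n$ will enter only through its logarithm.

**Example 2.1.** A linear objective $s^\top x$ with $s,x\ge0$ is of type (i): substitute $x_a=y_a^2$ and take $Q=\operatorname{diag}(s)$. A finite recourse function $\min\{c_s^\top y:W_sy\ge T_s|x|,\ y\ge0\}$ with $c_s,T_s\ge0$ is of type (ii). Type (iii) contains the positive objectives of [1] that are monotone and homogeneous of degree one in $s$, on any finite feasible set.

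The following quantity counts how many disjoint events can each be costly in the worst case while their total worst-case cost stays small.

**Definition 2.2.** The *packing function* $\Lambda(\lambda)$ of $\mathcal P$ is the largest $k$ for which there are $u\in\mathbb R^N_+$ and pairwise disjoint sets $A_1,\dots,A_k\subseteq[N]$ with

$$\rho(u)\le\lambda\qquad\text{and}\qquad\rho(u_{A_l})\ge1\quad\text{for }l=1,\dots,k.$$

The function $\Lambda$ is nondecreasing. It vanishes for $\lambda<1$ and is at least one for $\lambda\ge1$.

**Example 2.2.** A singleton has $\Lambda(\lambda)\le\lambda$, and the full simplex has $\Lambda(1)=N$.

Next, let $\mu>0$ be a probability vector, $r>1$, $1<q<\infty$ and $q'=q/(q-1)$. Let $\mathcal P$ consist of the distributions with $\|p/\mu\|_{L_{q'}(\mu)}\le r$. With $t=\min(1,r-1)$,

$$t\|v\|_{L_q(\mu)}\le\rho(v)\le r\|v\|_{L_q(\mu)}\quad\text{for }v\ge0 .$$

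The upper bound is Hölder's inequality. For the lower bound, use the density $1+t(\varphi-\mathbb E_\mu\varphi)$, where $\varphi\ge0$ is the norming function of $v$. Hence $\Lambda(\lambda)\asymp\min(N,\lambda^q)$ for $\lambda\ge1$, with constants depending on $r$ and $q$. The case $q=2$ is the $\chi^2$-ball.

### 2.2 Reduced Ambiguity Set

Let $J\subseteq[N]$ be the set of retained scenarios. For quadratic objectives we define

$$\tilde{\mathcal P}=\Big\{w\in\mathbb R^J_+:\ \sum_{j\in J}w_j\le1,\ \ \sum_{j\in J}w_jQ_j\preceq\sum_{i=1}^Np_iQ_i\ \text{ for some }p\in\mathcal P\Big\}. \tag{1}$$

For linear objectives, the matrix inequality reads $\sum_jw_js_j\le\sum_ip_is_i$. In cases (ii) and (iii) we define

$$\tilde{\mathcal P}=\Big\{w\in\mathbb R^J_+:\ \sum_{j\in J}w_j\le1,\ \ \sum_{j\in J}w_jf_j(x)\le F(x)\ \text{ for all }x\Big\}. \tag{2}$$

The missing probability is assigned to one additional scenario of cost zero, which we do not count. The reduced problem is

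$$\inf_{x\in\mathcal X}\tilde F(x),\qquad\tilde F(x)=\max_{w\in\tilde{\mathcal P}}\sum_{j\in J}w_jf_j(x). \tag{DROred}$$

By construction $\tilde F\le F$. Our main result gives the reverse inequality for a small set $J$.

**Theorem 2.3.** *Let $\mathcal P$ be any ambiguity set, let Assumption 2.1 hold, and let $0<\varepsilon\le1/2$. Put $k=\Lambda(64\nu/\varepsilon)$. There is a set $J\subseteq[N]$ with*

$$|J|\le C\varepsilon^{-2}\,k\,\log^5(n\nu k/\varepsilon)$$

*such that $(1-\varepsilon)F(x)\le\tilde F(x)\le F(x)$ for all $x$.*

**Remark 1.**

1. The theorem bounds the number of scenarios whose costs depend on $x$. As in the general construction of [1], the description of $\tilde{\mathcal P}$ still refers to $\mathcal P$. Remark 2 shows that a short description does not exist in general.
2. For general $\mathcal P$, the proof samples from the solution of an exponentially large linear program, and we do not claim a polynomial-time algorithm. Corollary 4.1 gives an explicit rule for a large class of sets.

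### 2.3 Sharpness of the Bound in Theorem 2.3

The following lower bounds hold for each individual $\mathcal P$, and they allow any reduced ambiguity set.

**Theorem 2.4.** *Let $\mathcal P$ be any ambiguity set, let $\alpha\ge1$, and let $k,n$ be positive integers.*

*(a) If $k\le\Lambda\big(n/(5\alpha\log2k)\big)$, there is a quadratic objective on $\mathbb R^n$ for which every reduction to original scenarios with factor $\alpha$ retains at least $k$ of them.*

*(b) If $k\le\Lambda\big(c\sqrt n/(\alpha\log2k)\big)$, the same holds for a linear objective on $\mathbb R^n_+$.*

*(c) If $k\le\Lambda\big(cn/(\alpha\log2k)\big)$, there is a quadratic objective on $\mathbb R^n$ for which every reduction to arbitrary positive semidefinite representatives with factor $\alpha$ uses at least $k/n$ of them.*

*Proof.* Let $\lambda\ge1$ be the argument of $\Lambda$ in the hypothesis. Take $u$ and $A_1,\dots,A_k$ as in Definition 2.2. Outside $\bigcup_lA_l$, set $u$ and all costs to zero.

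(a) Choose $a_1,\dots,a_k\in\{\pm n^{-1/2}\}^n$ independently and uniformly. By Hoeffding's inequality, with probability at least $3/4$,

$$(a_l^\top a_{l'})^2\le\gamma:=4\log(2k)/n\quad\text{for all }l\ne l'.$$

Fix such vectors. Put $Q_i=u_ia_la_l^\top$ for $i\in A_l$, and let $x_l=a_l$ and $y=\sqrt{\gamma n}\,e_1$. Then

$$f(x_l)=u\ \text{ on }A_l,\qquad f(x_l)\le\gamma u\ \text{ off }A_l,\qquad f(y)=\gamma u,\qquad\gamma\lambda<1/\alpha. \tag{3}$$

Suppose no scenario of $A_l$ is retained. Since $\tilde F$ is monotone in the retained costs,

$$1/\alpha\le\tilde F(x_l)\le\tilde F(y)\le F(y)\le\gamma\lambda,$$

which contradicts (3).

(b) Since $\lambda\ge1$ and $c$ is small, there is a prime $b\in[\sqrt n/2,\sqrt n]$, and $r=\lceil\log_22k\rceil<b$. Let $T_1,\dots,T_k\subseteq\mathbb F_b^2\subseteq[n]$ be graphs of distinct polynomials of degree at most $r$. Each has $b$ points, and any two share at most $r$. Put $s_i=u_i\mathbf 1_{T_l}$ for $i\in A_l$, $x_l=\mathbf 1_{T_l}/b$ and $y=(r/b^2)\mathbf 1$. Then (3) holds with $\gamma=r/b$, and we conclude as in (a).

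(c) An $n\times r$ matrix of independent signs has norm at most $C(\sqrt n+\sqrt r+t)$ with probability at least $1-2e^{-t^2}$ [20, Theorem 4.4.5]. A union bound with $t^2=r\log(10k)$ yields vectors $a_l\in\{\pm n^{-1/2}\}^n$ such that

$$\Big\|\sum_{l\in I}a_la_l^\top\Big\|\le C\big(1+|I|\log(2k)/n\big)\quad\text{for all }I\subseteq[k].$$

Define $Q_i$ as in (a), and let $\tilde Q_j$ be the representatives. For each $l$, a worst-case distribution $w$ at $a_l$ gives a matrix $M_l=\sum_jw_j\tilde Q_j$ with

$$a_l^\top M_la_l\ge1/\alpha,\qquad\operatorname{tr}M_l\le\sum_{a=1}^nF(e_a)=\rho(u)\le\lambda .$$

Hence some nonzero $\tilde Q_j$ satisfies $a_l^\top\tilde Q_ja_l\ge\operatorname{tr}\tilde Q_j/(\alpha\lambda)$. If one representative does this for $r$ indices $l$, then

$$r/(\alpha\lambda)\le C(1+r\log(2k)/n).$$

For small $c$ this gives $r\le2C\alpha\lambda\le n$. ∎

Let $K^*$ be the least number of original scenarios that gives accuracy $\varepsilon\le1/2$ for all quadratic objectives on $\mathbb R^n$. Theorems 2.3 and 2.4(a) show that, for every ambiguity set,

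$$\Lambda\Big(\frac n{10\log(2K^*+2)}\Big)\ \le\ K^*\ \le\ \frac C{\varepsilon^2}\,k\log^5\frac{nk}\varepsilon,\qquad k=\Lambda\Big(\frac{384\,n}\varepsilon\Big).$$

**Corollary 2.5.** *For a family of ambiguity sets, on scenario sets of any sizes, the following statements are equivalent. All bounds are uniform over the family.*

1. *There are $B$ and $q$ with $\Lambda(\lambda)\le B\lambda^q$ for all $\lambda$.*
2. *All quadratic and seminorm objectives can be reduced to $\operatorname{poly}(n/\varepsilon)$ original scenarios with factor $1+\varepsilon$.*
3. *All linear objectives can be reduced to $\operatorname{poly}(n)$ original scenarios with factor $2$.*
4. *All quadratic objectives can be reduced to $\operatorname{poly}(n)$ arbitrary positive semidefinite representatives with factor $2$.*

*Proof.* Theorem 2.3 shows that 1 implies 2, and 2 implies both 3 and 4. Suppose that 3 or 4 holds with the bound $(2n)^a$ for an integer $a$. Theorem 2.4(b) or (c) with $k=n(2n)^a+1$ gives $\Lambda(c\sqrt n/(2\log2k))<k$ for all $n$. Statement 1 follows by monotonicity of $\Lambda$. ∎

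## 3 Scenario Sampling

We first turn the choice of $J$ into a hitting set problem. We then bound the complexity of the sets to be hit, and finally construct a sampling measure from $\Lambda$.

### 3.1 Cost Vectors and Duality

Scenarios that have probability zero under all of $\mathcal P$ can be deleted without changing $F$ or $\Lambda$. In cases (i) and (ii), we then restrict $x$ to a complement of the common null space of the $f_i$.

In case (i), we also replace $Q_i$ by the block diagonal matrix $Q_i\oplus1$, and define

$$\mathcal G=\{g=(\langle Y,Q_i\rangle)_i:\ Y\succeq0,\ \rho(g)\le1\}.$$

In the other cases, let $\mathcal G$ be the convex hull of $0$, $\mathbf 1$ and all vectors $f(x)/F(x)$ with $F(x)>0$. In all cases $\mathcal G$ is compact and convex, it contains $0$, $\mathbf 1$ and these vectors, and $\rho\le1$ on $\mathcal G$. Moreover,

$$\tilde{\mathcal P}=\Big\{w\in\mathbb R^J_+:\ \sum_{j\in J}w_jg_j\le1\ \text{ for all }g\in\mathcal G\Big\}. \tag{4}$$

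For (2) this is immediate. For (1), the last diagonal entry encodes $\sum_jw_j\le1$, and (4) follows by separating $\sum_jw_jQ_j$ from the closed convex set $\{\sum_ip_iQ_i-X:p\in\mathcal P,\ X\succeq0\}$.

For $g,h\in\mathcal G$, let

$$U_\delta(g,h)=\{i:\ g_i>(1-\delta)h_i\}.$$

**Lemma 3.1.** *If $J$ meets $U_\varepsilon(g,h)$ for all $g,h\in\mathcal G$ with $\rho(g)=1$, then $\tilde F\ge(1-\varepsilon)F$.*

*Proof.* Let $F(x)>0$ and $g=f(x)/F(x)$. By hypothesis, $g|_J/(1-\varepsilon)$ lies outside the closed convex set $\mathcal G|_J-\mathbb R^J_+$, which contains $0$. Any separating vector $w$ is nonnegative. We can scale it so that $w^\top g|_J=1-\varepsilon$ and $w^\top h|_J\le1$ for all $h\in\mathcal G$. By (4), $w\in\tilde{\mathcal P}$. ∎

### 3.2 Envelopes

Let $I$ be a finite set and $\mathcal H\subseteq\mathbb R^I_+$. We call a vector $\tau>0$ an *envelope* of $\mathcal H$ if it has two properties.

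- Every $g\in\mathcal H$ satisfies $g\le\tau$.
- For all nonempty $T\subseteq I$, $d\ge1$ and $0<\eta\le1/2$, the set $\mathcal H$ splits into at most $\exp\big(Cd\eta^{-2}\log^4(n|T|d/\eta)\big)$ classes such that any $g,g'$ in one class satisfy

$$|g_i-g_i'|\le\eta(g_i+\tau_i/d)\quad\text{for all }i\in T. \tag{5}$$

The essential point is that the exponent is nearly linear in $d$. An envelope of a set is also an envelope of its subsets. The next two lemmas are proved in the appendix.

**Lemma 3.2.** *Let $M\succ0$ and $0\preceq A_i\preceq\tau_iM$ be matrices of order at most $n+1$, with $\tau>0$. Then $\tau$ is an envelope of $\{(\langle Y,A_i\rangle)_i:Y\succeq0,\ \langle Y,M\rangle\le1\}$.*

**Lemma 3.3.** *Let $\Phi$ be a norm and let $\phi_i$ be nonzero seminorms on a finite-dimensional space. Let $\xi$ have density proportional to $e^{-\Phi}$. Then $\tau_i=e\,\mathbb E\phi_i(\xi)$ defines an envelope of $\operatorname{conv}\{(\phi_i(y))_i:\Phi(y)\le1\}$.*

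They imply that $\mathcal G$ has an envelope with

$$\rho(\tau)\le\nu. \tag{6}$$

*Case (i).* Let $M=\sum_ip_i^*Q_i$ have maximal determinant over $p^*\in\mathcal P$, and put $\tau_i=\operatorname{tr}(M^{-1}Q_i)$. Then $Q_i\preceq\tau_iM$. First-order optimality gives $\rho(\tau)\le n+1$. If $Y$ generates $g\in\mathcal G$, then $\langle Y,M\rangle\le\rho(g)\le1$, so Lemma 3.2 applies.

*Case (ii).* Apply Lemma 3.3 to $\phi_i(x,t)=f_i(x)+|t|$ and $\Phi(x,t)=F(x)+|t|$. The expectation of $\Phi(\xi)$ equals the dimension. By convexity, $\rho(\tau)\le e\,\mathbb E\Phi(\xi)\le e(n+1)$.

*Case (iii).* Here $\mathcal G$ is the convex hull of $0$ and $n+1$ vectors $g^a\le R\mathbf 1$. Apply Lemma 3.2 with $A_i=\operatorname{diag}((g_i^a)_a)$, $M$ the identity and $\tau=R\mathbf 1$.

Given an envelope, put

$$V_{\delta,d}(g,h)=\{i\in U_\delta(g,h):\ g_i\ge\tau_i/d\}.$$

For the rest of this section and in Section 5, $d$ ranges over $1,2,4,\dots$

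**Lemma 3.4.** *Let $\tau$ be an envelope of $\mathcal H$, let $\pi$ be a measure on $I$ of total mass $P\ge1$, and let $D\ge1$ and $0<\delta\le1/4$. Draw*

$$K=\lceil C_1P\delta^{-2}\log^4(nPD/\delta)\rceil$$

*independent indices from $\pi/P$, where $C_1$ is a large absolute constant. With probability at least $1/2$, the sample meets $U_{2\delta}(g,h)$ for all $g,h\in\mathcal H$ such that $\pi(V_{\delta,d}(g,h))\ge d$ for some $d\le D$.*

*Proof.* Fix $d$, and draw a second sample of size $K$. Suppose that the first sample fails for a pair $(g,h)$. By Chebyshev's inequality, with probability at least $1/2$ the second sample has at least $Kd/(2P)$ draws in $V_{\delta,d}(g,h)$. We bound the probability of this joint event.

Condition on the multiset of all $2K$ draws, and let $T$ be its support. Form the classes (5) with $\eta=\delta/4$. Let $g,g'$ share a class, let $h,h'$ share a class, and let $i\in T\cap V_{\delta,d}(g,h)$. Then

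$$g_i'\ge(1-\delta/2)g_i,\qquad h_i'\le(1+\eta)h_i+\eta g_i<\frac{1+\delta/2}{1-\delta}\,g_i .$$

It follows that $(1-2\delta)h'_i<(1-\delta)(1+\delta/2)g_i\le g'_i$, that is, $i\in U_{2\delta}(g',h')$.

For a pair of classes, let $E$ be the union of the sets $T\cap V_{\delta,d}(g,h)$ over its members. We have shown that $E\subseteq U_{2\delta}(g,h)$ for each of these members. On the joint event, some such $E$ contains at least $Kd/(2P)$ draws, all of them in the second sample. For fixed $E$, a random split into halves does this with probability at most $2^{-Kd/(2P)}$.

The failure probability at level $d$ is therefore at most

$$2\exp\big(Cd\delta^{-2}\log^4(8nKD/\delta)\big)\,2^{-Kd/(2P)} .$$

We have $\log(8nKD/\delta)\le C(\log C_1)\log(nPD/\delta)$. For large $C_1$ the bound is thus at most $4^{-d}$, and we sum over $d$. ∎

### 3.3 The Sampling Measure

An arbitrary ambiguity set has no nominal distribution to sample from. The next lemma supplies a substitute.

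**Lemma 3.5.** *For $u\in\mathbb R^N_+$ and $\theta>0$, there is a measure $\pi$ on the support of $u$, of total mass at most $8\Lambda(2\rho(u)/\theta)$, such that $\pi(A)\ge1$ whenever $\rho(u_A)\ge\theta$.*

*Proof.* Consider the subsets $A$ of the support with $\rho(u_A)\ge\theta$. By linear programming duality, the least mass of such a measure equals the maximum of $\sum_Az_A$ subject to $z\ge0$ and $\sum_{A\ni i}z_A\le1$ for all $i$.

Take an optimal $z$, and select each $A$ independently with probability $z_A/4$. For a selected $A$, let $A^\circ$ consist of its elements that lie in no other selected set. Let $p\in\mathcal P$ attain $\rho(u_A)$.

Given that $A$ is selected, each of its elements is lost with probability at most $1/4$. By Markov's inequality, with conditional probability at least $1/2$,

$$\rho(u_{A^\circ})\ge p^\top u_{A^\circ}\ge\tfrac12p^\top u_A\ge\theta/2 .$$

Some outcome therefore gives at least $\sum_Az_A/8$ disjoint sets with this property. Now apply Definition 2.2 to $2u/\theta$. ∎

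*Proof of Theorem 2.3.* Put $\delta=\varepsilon/4$, $D=4\nu/\delta$ and $L=\lfloor\log_2D\rfloor+1$. For $g,h\in\mathcal G$ with $\rho(g)=1$, let

$$V=\{i\in U_\delta(g,h):\ g_i>\delta\tau_i/(2\nu)\},\qquad V_d=V_{\delta,d}(g,h).$$

We have $g\le g_V+(1-\delta)h+\delta\tau/(2\nu)$. For $i\in V$, the least $d$ with $g_i\ge\tau_i/d$ satisfies $d\le D$ and $g_i<2\tau_i/d$. Together with (6), these facts give

$$\rho(g_V)\ge\frac\delta2,\qquad g_V\le\sum_{d\le D}\frac2d\,\tau_{V_d}. \tag{7}$$

Apply Lemma 3.5 with $u=\tau$ and $\theta=\delta/8$. Since $2\nu/\theta=64\nu/\varepsilon$ and $\tau\ge\mathbf 1$, the resulting measure $\pi$ has mass between $1$ and $8k$. Let

$$H=\{i:\rho(\tau_{\{i\}})\ge\theta\}.$$

Then $|H|\le k$, and we include $H$ in $J$. It remains to handle the pairs $(g,h)$ with $V\cap H=\emptyset$.

Let $A\cap H=\emptyset$, and let $p$ attain $\rho(\tau_A)$. All weights $p_i\tau_i$ with $i\in A$ are below $\theta$. We can therefore cut off $\lfloor\rho(\tau_A)/(2\theta)\rfloor$ disjoint subsets of $A$, each of weight in $[\theta,2\theta)$. Each has $\pi$-measure at least one, so

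$$\rho(\tau_A)\le2\theta\,(1+\pi(A)).$$

Now write $g_V=\int_0^1\tau_{A_t}\,dt$ with $A_t=\{i\in V:g_i>t\tau_i\}$. Convexity and (7) yield

$$4\theta\le\rho(g_V)\le2\theta\Big(1+\sum_{i\in V}\pi_ig_i/\tau_i\Big),$$

and hence

$$\sum_{i\in V}\pi_ig_i/\tau_i\ge1. \tag{8}$$

By the second part of (7), some $d\le D$ satisfies $2L\pi(V_d)\ge d$.

Apply Lemma 3.4 to the measure $2L\pi$, and add a successful sample to $J$. The sample has at most $C\varepsilon^{-2}k\log^5(n\nu k/\varepsilon)$ elements. The set $J$ now meets every $U_\varepsilon(g,h)$ with $\rho(g)=1$, and Lemma 3.1 completes the proof. ∎

## 4 Dominated Ambiguity Sets

We call $\mathcal P$ *$\kappa$-dominated by $\mu$* if $\mu\in\mathcal P$ and $p\le\kappa\mu$ for all $p\in\mathcal P$. In this case $\mu^\top v\le\rho(v)\le\kappa\mu^\top v$ for $v\ge0$, and so $\Lambda(\lambda)\le\kappa\lambda$.

### 4.1 Interval and Ellipsoidal Ambiguity Sets

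Consider the probability vectors with $\underline p\le p\le\overline p$, where $\underline p\ge0$ and $\sum_i\underline p_i<1$. This set is dominated with

$$\kappa=\frac{\sum_i(\overline p_i-\underline p_i)}{1-\sum_i\underline p_i},\qquad\mu=\underline p+\frac{\overline p-\underline p}\kappa .$$

A centrally symmetric ambiguity set is $2$-dominated by its center, because $2\mu-p\ge0$. This covers confidence intervals and ellipsoids that are centered at a distribution and are not cut by the constraint $p\ge0$.

For dominated sets, leverage score sampling is enough.

**Corollary 4.1.** *Let the objective be quadratic, and fix $\mu$, $\kappa\ge1$ and $0<\varepsilon\le1/2$. Put $M=\sum_i\mu_iQ_i$ and $\tau_i=1+\operatorname{tr}(M^+Q_i)$, where $M^+$ is the pseudoinverse. Let $J$ consist of $\lceil C\kappa n\varepsilon^{-3}\log^5(\kappa n/\varepsilon)\rceil$ independent draws with probabilities proportional to $\mu_i\tau_i$. With probability at least $1/2$, we have $(1-\varepsilon)F\le\tilde F\le F$ simultaneously for all ambiguity sets that are $\kappa$-dominated by $\mu$.*

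*Proof.* After the preprocessing of Section 3.1, $\tau_i=\operatorname{tr}(M^{-1}Q_i)$ and $\mu^\top\tau\le n+1$. For each of the ambiguity sets, $\mathcal G$ is contained in the set of Lemma 3.2 with $A_i=Q_i$, and (6) holds with $\nu=\kappa(n+1)$. Put $\pi_i=2\kappa\mu_i\tau_i/\delta$. By (7),

$$\sum_{i\in V}\pi_ig_i/\tau_i=\frac{2\kappa}\delta\,\mu^\top g_V\ge\frac2\delta\,\rho(g_V)\ge1 .$$

This is (8), and we conclude as in Theorem 2.3. The single application of Lemma 3.4 does not depend on $\mathcal P$. ∎

### 4.2 Limits of Aggregation

An aggregation in the sense of [1] consists of a partition $S_1,\dots,S_K$, representatives $\tilde s_1,\dots,\tilde s_K$, and the ambiguity set $\Pi\mathcal P$, where $(\Pi p)_j=p(S_j)$.

For a linear objective and a $\kappa$-dominated set, one cluster with representative $\mathbb E_\mu s$ has factor $\kappa$. The next result shows that even exponentially many clusters may gain only a constant over this. By contrast, Corollary 4.1 reaches factor $1+\varepsilon$ with $\tilde O(\kappa n/\varepsilon^3)$ scenarios.

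**Theorem 4.2.** *For every $\kappa\ge8$ there is $c_\kappa>0$ with the following property. For infinitely many $n$, there is a $\kappa$-dominated ambiguity set on the scenario set $\{0,1\}^n$ such that, for $f(x,s)=s^\top x$ on $\mathbb R^n_+$, every aggregation with representatives in $\mathbb R^n_+$ and factor $\kappa/8$ has at least $\exp(c_\kappa\sqrt n)$ clusters.*

*Proof.* We construct many ambiguity sets that a reduction must tell apart, and show that small aggregations carry too little information to do so.

*Step 1: construction.* Let $\delta=2/\kappa$, let $b$ be a large prime, and put

$$t=\lfloor\delta b\rfloor,\qquad d=\lfloor\delta t/16\rfloor,\qquad n=tb .$$

Index the coordinates by $[t]\times\mathbb F_b$. Let $Z$ be the set of graphs over $[t]\subseteq\mathbb F_b$ of the polynomials of degree less than $d$. Then $|Z|=b^d$, and two graphs share fewer than $d$ points. We identify a graph with its indicator vector.

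Under $\mu$, let the coordinates of $s$ be independent and equal to one with probability $1/b$. Let $A_z=\{s:s^\top z\ge1\}$. For large $b$ we have $\delta/2\le\mu(A_z)\le\delta$, so $p^z=\mu(\,\cdot\mid A_z)$ satisfies $p^z\le\kappa\mu$.

Let $\mathcal P_0$ consist of the distributions $p\le\kappa\mu$ with total variation distance $\mathrm{TV}(p,\mu)\le\delta$. For $Z'\subseteq Z$, define the $\kappa$-dominated set

$$\mathcal P_{Z'}=\operatorname{conv}\big(\mathcal P_0\cup\{p^z:z\in Z'\}\big).$$

Its objective satisfies

$$F(z)\ge1\ \text{ for }z\in Z',\qquad F(z)\le3\delta\ \text{ for }z\in Z\setminus Z'. \tag{9}$$

The first claim follows by using $p^z$. For the second, the mean of $s^\top z$ under $p^{z'}$ with $z'\ne z$ is at most $t/b+\kappa d/b\le2\delta$. For $p\in\mathcal P_0$, the inequality $s^\top z\le\mathbf 1_{A_z}+\binom{s^\top z}2$ bounds the mean by $2\delta+\kappa\delta^2/2=3\delta$.

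*Step 2: a partition detects few of the $p^z$.* Fix a partition with $K\le\exp(\delta^3d/60)$ clusters. Spreading mass within each cluster in proportion to $\mu$ shows that $\Pi\mathcal P_0$ consists of all distributions $w\le\kappa\Pi\mu$ with $\mathrm{TV}(w,\Pi\mu)\le\delta$. Call $z$ *visible* if $\mathrm{TV}(\Pi p^z,\Pi\mu)>\delta$. If $z$ is not visible, then $\Pi p^z\in\Pi\mathcal P_0$.

Choose visible graphs $z_1,\dots,z_r$ for as long as possible, so that each has fewer than $d$ points in the union of its predecessors. Let $B_l$ be the event that $s$ has a one at a new point of $z_l$. These events are independent, $B_l\subseteq A_{z_l}$, and $\mu(A_{z_l}\setminus B_l)\le d/b\le\delta^2/16$. Consequently,

$$\mu(B_l)\ge\delta/4,\qquad\mathrm{TV}\big(\mu(\,\cdot\mid B_l),p^{z_l}\big)\le\delta/8,\qquad\mathrm{TV}\big(\Pi\mu(\,\cdot\mid B_l),\Pi\mu\big)\ge\delta/2 .$$

By Pinsker's inequality, the mutual information between $\mathbf 1_{B_l}$ and the cluster of $s$ is at least $(\delta/4)\cdot2(\delta/2)^2=\delta^3/8$. By independence, these quantities sum to at most $\log K$. Hence $r\le8\delta^{-3}\log K\le d/e^2$.

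Every visible graph has at least $d$ points in $z_1\cup\dots\cup z_r$, and any $d$ of its points determine it. The number of visible graphs is therefore at most

$$\binom td r^d\le(etr/d)^d\le e^{-d}|Z| .$$

*Step 3: counting.* Suppose that every $\mathcal P_{Z'}$ has an aggregation with factor $\kappa/8=1/(4\delta)$ and $K\le\exp(\delta^3d/60)\le e^{d/2}$ clusters.

The set $\Pi\mathcal P_{Z'}$ is determined by $\Pi\mu$ and the vectors $\Pi p^z$ of the visible $z\in Z'$. All $\mu$-probabilities are multiples of $b^{-n}$, so each of these vectors takes $O(Kn\log b)$ bits.

The representatives satisfy $\mu(S_j)\tilde s_{ja}\le\tilde F(e_a)\le F(e_a)\le1$. Round the numbers $\mu(S_j)\tilde s_{ja}$ down to multiples of $\delta/(2\kappa Kt)$. Since $w\le\kappa\Pi\mu$ on $\Pi\mathcal P_{Z'}$, this lowers each $\tilde F(z)$ by at most $\delta/2$. By (9), $Z'$ is exactly the set of $z$ whose rounded value exceeds $3\delta$.

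We have described every subset of $Z$ with

$$O\big((1+e^{-d}|Z|)Kn\log b+Kn\log(\kappa Kt/\delta)\big)=o(|Z|)$$

bits, which is impossible for large $b$. Since $d\ge c'_\kappa\sqrt n$, the theorem follows. ∎

**Remark 2.** By (9), any function that approximates $F$ with factor $\kappa/8$ determines $Z'$. Some of these instances therefore need $\Omega(|Z|)$ bits in any reduced description, although few scenarios suffice.

## 5 Extension to Free Representatives for Quadratic Objectives

By Theorem 2.4(c), new representatives can save at most a factor of about $n$. We show that this saving is attained by averages over random, overlapping clusters, much as in group testing. A cluster can be large, because a given decision is cheap in most of its members.

**Theorem 5.1.** *Suppose that $\Lambda(\lambda)\le B\lambda^q$ for all $\lambda$, where $q\ge2$, and let $0<\varepsilon\le1/2$. For every quadratic objective on $\mathbb R^n$, there are at most*

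$$C_q\,B\,n^{q-1}\varepsilon^{-q-3}\log^{2q+6}(Bn/\varepsilon)$$

*convex combinations of the $Q_i$ which, used in place of the retained matrices in (1) and (DROred), give $(1-\varepsilon)F\le\tilde F\le F$.*

*Proof.* We keep $M,\tau,\delta,D,L$ and $V_d$ from Section 3, and now put $\theta=\delta/(4L)$. By (7), for each pair $g,h\in\mathcal G$ with $\rho(g)=1$, some $d\le D$ satisfies

$$\rho(\tau_{V_d})\ge d\theta. \tag{10}$$

We fix $d$ and construct representatives for all pairs that satisfy (10).

*Step 1: a measure of small average cost.* Let $\mathcal C$ be the polytope of all $\pi\in[0,1]^N$ with $\pi(A)\ge1$ whenever $\rho(\tau_A)\ge d\theta$. We claim that some $\pi\in\mathcal C$ satisfies

$$\sum_i\pi_ih_i/\tau_i\le W/d^2\quad\text{for all }h\in\mathcal G,\qquad W=16B(4L/\theta)^q(2\nu)^{q-1}. \tag{11}$$

By the minimax theorem, it suffices to find such a $\pi$ for each fixed $h$. Let $b^*$ be the power of two in $[\nu,2\nu)$. Partition $[N]$ into at most $L$ sets

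$$I_b=\{i:\tau_i/(2b)<h_i\le\tau_i/b\}\quad(b=1,2,4,\dots,b^*/2),\qquad I_{b^*}=\{i:h_i\le\tau_i/b^*\}.$$

Each satisfies $\rho(\tau_{I_b})\le2b$. Apply Lemma 3.5 to $\tau_{I_b}$ with threshold $d\theta/L$. This gives a measure on $I_b$ of mass at most $8B(4bL/(d\theta))^q$.

If $\rho(\tau_A)\ge d\theta$, then $\rho(\tau_{A\cap I_b})\ge d\theta/L$ for some $b$. The sum of the measures, with its entries truncated at one, therefore lies in $\mathcal C$. Its cost in (11) is at most

$$8B\Big(\frac{4L}{d\theta}\Big)^q\sum_bb^{q-1}\le\frac W{d^2}.$$

*Step 2: random clusters.* Put $\beta=\delta d/(2W)\le1$. Form a random set $S$ by including each $i$ independently with probability $1-e^{-\beta\pi_i}$. Define

$$\tilde Q_S=\sum_{i\in S}Q_i/\tau_i,\qquad\tilde g(S)=\sum_{i\in S}g_i/\tau_i\quad\text{for }g\in\mathcal G .$$

By (11), $\mathbb E\tilde h(S)\le\delta/(2d)$ for all $h\in\mathcal G$.

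Let $(g,h)$ satisfy (10). The event $S\cap V_d\ne\emptyset$ has probability at least $1-e^{-\beta}\ge\beta/2$. The event $\tilde h(S\setminus V_d)\le\delta/d$ is independent of it and has probability at least $1/2$. When both occur, $\tilde g(S)\ge1/d$ and

$$(1-\delta)\tilde h(S)<\tilde g(S)+\delta/d\le(1+\delta)\tilde g(S).$$

Thus, with probability at least $\beta/4$,

$$\tilde g(S)\ge1/d\qquad\text{and}\qquad\tilde g(S)>(1-2\delta)\tilde h(S). \tag{12}$$

*Step 3: an envelope for the clusters.* Let $M'=M+\mathbb E\tilde Q_S$. Every $Y$ that generates an element of $\mathcal G$ satisfies $\langle Y,M'\rangle\le2$. Moreover, $Q_i/\tau_i\preceq M'$ and $\mathbb E\tilde Q_S\preceq M'$.

We use the matrix Chernoff bound [18]. If independent positive semidefinite matrices of order $m$ each have norm at most one, and the expectation of their sum has norm at most one, then the sum has norm at least $\Theta\ge1$ with probability at most $m(e/\Theta)^\Theta$.

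Hence there is a power of two $\Theta\le C\log(nW/\delta)$ such that $\tilde Q_S\preceq\Theta M'$ fails with probability at most $\beta/8$. Let $I'$ be the family of sets $S$ for which it holds. By Lemma 3.2 with the matrix $M'/2$, the constant vector $2\Theta$ is an envelope of $\{(\tilde g(S))_{S\in I'}:g\in\mathcal G\}$.

*Step 4: sampling clusters.* Put $d'=2\Theta d$. By (12), the random set $S$ lies in $V_{2\delta,d'}(\tilde g,\tilde h)\subseteq I'$ with probability at least $\beta/8$. Restrict the law of $S$ to $I'$ and multiply it by $8d'/\beta=32\Theta W/\delta$. Lemma 3.4, with $2\delta$ in place of $\delta$, gives at most

$$C\Theta W\delta^{-3}\log^4(nW/\delta)$$

clusters such that each pair satisfying (10) has a cluster with $\tilde g(S)>(1-\varepsilon)\tilde h(S)$.

Take the union over the $L$ values of $d$, which has the stated size. Discard the empty cluster and divide each $\tilde Q_S$ by $\sum_{i\in S}1/\tau_i$. This produces convex combinations and preserves the last inequality. Identity (4) and Lemma 3.1 hold for these matrices with the same proofs, applied to the corresponding linear image of $\mathcal G$. ∎

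If $\Lambda(\lambda)\asymp\min(N,\lambda^q)$ and $N\ge n^q$, Theorem 2.4(c) gives the matching lower bound $\Omega(n^{q-1}/\log^qn)$.

## 6 Conclusion

For quadratic objectives, the packing function of an ambiguity set determines the worst-case number of original scenarios that a DRO problem needs, up to logarithmic factors. Polynomial growth of this function is exactly the condition for reductions of polynomial size, also for linear and seminorm objectives. These sizes are attained by constraining the reduced distributions through their expected costs. Aggregating probabilities over a partition cannot attain them in general.

Two questions remain open. For linear and seminorm objectives, our lower and upper bounds evaluate $\Lambda$ at about $\sqrt n$ and $n$, respectively, and a finer invariant may be needed to close this gap. It would also be useful to compute the measure of Lemma 3.5 efficiently for explicitly described ambiguity sets that are not dominated.

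## Appendix

We prove the two covering estimates of Section 3.2.

*Proof of Lemma 3.2.* The bound $g\le\tau$ is clear. After a congruence and a scaling, we may assume that $M$ is the identity and $\tau=\mathbf 1$. By adding one dimension on which all $A_i$ vanish, we may also assume $\operatorname{tr}Y=1$.

Put $\zeta=\eta/4$, and start from the multiple $\hat Y$ of the identity with trace one. Suppose some $i\in T$ satisfies

$$|\langle Y-\hat Y,A_i\rangle|>\zeta\big(\langle\hat Y,A_i\rangle+1/d\big).$$

Let $\sigma$ be the sign of $\langle Y-\hat Y,A_i\rangle$, and replace $\hat Y$ by $\exp(\log\hat Y+\sigma\zeta A_i)$, normalized to trace one. Repeat this for as long as possible.

By the Golden–Thompson inequality and $A_i^2\preceq A_i$,

$$\log\operatorname{tr}\exp(\log\hat Y+\sigma\zeta A_i)\le\log\operatorname{tr}\big(\hat Ye^{\sigma\zeta A_i}\big)\le(\sigma\zeta+\zeta^2)\langle\hat Y,A_i\rangle .$$

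Each step therefore lowers the relative entropy $\operatorname{tr}Y(\log Y-\log\hat Y)$ by at least

$$\zeta|\langle Y-\hat Y,A_i\rangle|-\zeta^2\langle\hat Y,A_i\rangle>\zeta^2/d .$$

The relative entropy is nonnegative and starts at no more than $\log(n+2)$. So there are at most $d\zeta^{-2}\log(n+2)$ steps.

Classify the vectors $g$ by the sequence of pairs $(i,\sigma)$ used. There are at most $(2|T|+1)^{d\zeta^{-2}\log(n+2)}$ classes. Each class determines the final vector $\hat g=(\langle\hat Y,A_i\rangle)_i$, and its members satisfy $|g_i-\hat g_i|\le\zeta(\hat g_i+1/d)$ on $T$. This implies $\hat g_i+1/d\le2(g_i+1/d)$. Two members thus differ by at most $4\zeta(g_i+1/d)$, which is (5). ∎

*Proof of Lemma 3.3.* Let $\mathcal B=\{\Phi\le1\}$ and $\phi=(\phi_i)_i$. A translation by $y$ changes the density of $\xi$ by a factor of at most $e^{\Phi(y)}$. For $y\in\mathcal B$, Jensen's inequality therefore gives

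$$\phi_i(y)\le\mathbb E\phi_i(\xi+y)\le\tau_i .$$

Fix $T$, and put $\ell=\log(2|T|)$. In the rest of the proof, all vectors are restricted to $T$.

*Step 1: nets of $\mathcal B$.* This step follows [13]. Let $\|y\|=\max_{i\in T}\phi_i(y)/\tau_i$. Borell's lemma [3] gives $\Pr(\phi_i(\xi)>t\,\mathbb E\phi_i(\xi))\le Ce^{-ct}$ for any seminorm and any log-concave vector. Hence the set $E=\{\|y\|\le C\ell\}$ has probability at least $1/2$.

Take points $y_a\in\mathcal B$ at mutual distances greater than $\gamma$, where $\gamma\le1$, and let $t=2C\ell/\gamma$. The sets $ty_a+E$ are disjoint, and each has probability at least $e^{-t}/2$. So $\mathcal B$ has a $\gamma$-net with at most $\exp(C\ell/\gamma)$ points.

*Step 2: nonnegative increments.* For $y\in\mathcal B$ and $j\ge1$, let $y^j$ be a nearest point in a fixed $2^{-j-1}$-net. Put $v^0=0$ and, componentwise,

$$v^j=\max\big(v^{j-1},\ \phi(y^j)-2^{-j-1}\tau\big).$$

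Then $\phi(y)-2^{-j}\tau\le v^j\le\phi(y)$ for all $j\ge0$. The increment $\Delta^j(y)=v^j-v^{j-1}$ lies between $0$ and $2^{1-j}\tau$. It is determined by $y^1,\dots,y^j$, so it takes at most $\exp(C\ell2^j)$ values.

*Step 3: convex combinations.* Let $g=\mathbb E\phi(y)$ for a finitely supported random point $y\in\mathcal B$. Put $\zeta=\eta/8$ and $m=\lceil\log_2(d/\zeta)\rceil$. Then

$$0\le g-\sum_{j=1}^m\mathbb E\Delta^j\le\zeta\tau/d .$$

By Bernstein's inequality, the mean of $r$ independent copies of a variable $X\in[0,b]$ deviates from $\mathbb EX$ by more than $\zeta\,\mathbb EX+a$ with probability at most $2\exp(-r\zeta a/(3b))$. Take $r_j=\lceil C\ell md2^{-j}\zeta^{-2}\rceil$. A union bound over $T$ shows that some mean of $r_j$ values of $\Delta^j$ is within

$$\zeta\,\mathbb E\Delta^j+\zeta\tau/(dm)$$

of $\mathbb E\Delta^j$ in every component. The sum $\hat g$ of these means satisfies $|g-\hat g|\le2\zeta(g+\tau/d)$.

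The logarithm of the number of possible vectors $\hat g$ is at most

$$\sum_{j=1}^mr_j\,C\ell2^j\le Cd\zeta^{-2}\ell^2m^2,$$

which is within the required bound. If $g$ and $g'$ have the same $\hat g$, then

$$|g-g'|\le4\zeta(g+\tau/d)+2\zeta|g-g'| .$$

Hence $|g-g'|\le8\zeta(g+\tau/d)$, which is (5). ∎
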